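# Asymptotically Optimal Input Bases for Linear-Quadratic MPPI over a Pole Region

Claude

*Autonomous unpublished manuscript*

**Abstract**—Restricting Model Predictive Path Integral control (MPPI) to a few basis functions improves its best attainable effective sample size (ESS), but it also changes the feedback gain. This paper asks which basis is cheapest at a prescribed error $\epsilon$. We treat linear-quadratic problems whose plant has no pole outside the closed unit disc and whose optimal inputs have their modes in a given region $E$. Sampling uses the covariance inherited from conventional MPPI, and the horizon is subpolynomial in $1/\epsilon$. Over all subspaces that serve this class, we find the exact growth rates, as $\epsilon\to0$, of the smallest dimension, ESS loss, and number of samples for one update. One construction attains all three for every problem in the class: a unit pulse together with rational functions whose poles follow the equilibrium measure of $E$. With a fixed pole and a long horizon, no selection from $O(\ln(1/\epsilon))$ Laguerre functions is optimal unless the outer boundary of $E$ is a circle whose closed disc contains the origin. For discs that exclude the origin, adding the pulse restores optimality and divides the ESS exponent by a factor that can approach two.

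## I. INTRODUCTION

MPPI [1] computes a control input by averaging random input sequences with cost-dependent weights. Laguerre-MPPI, proposed by Tahori et al. [2], draws these sequences from the span of selected Laguerre functions. For linear-quadratic problems, [2] gives the infinite-sample gain and the largest asymptotic ESS ratio $1/\kappa_0$. It also proves that restricting the basis never increases $\kappa_0$.

That comparison leaves out the quality of the controller. The zero subspace has $\kappa_0=1$ and applies no feedback, so bases should be compared at equal accuracy. Approximation theory does not settle this comparison. It identifies the bases that best approximate whole input sequences [3], [4], whereas a receding-horizon controller uses only the first input. For one known problem, a single function per channel reproduces that input exactly (Remark 1).

This paper makes the comparison over all subspaces, for a basis that must serve a class of problems described by a pole region. Under the assumptions of Section II, it contributes the following.

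1. We find the smallest dimension for a given gain error, both over all subspaces and over long-horizon Laguerre selections (Section IV).
2. We prove a sharp lower bound on the exponent of $\kappa_0$. One basis attains it for all problems simultaneously, and we decide when Laguerre functions do so (Section V-A).
3. We obtain the exact exponent of the number of samples for one update, without a Gaussian approximation of the sampling error (Section V-B).
4. We show that one stable scalar plant, operated over a range of temperatures, already forces the dimension and ESS bounds (Section V-C).

*Notation:* The open unit disc is $\mathbb D$. A sequence $v\in\ell^2$ with values in $\mathbb R^m$ is identified with $v(z)=\sum_{k\ge0}v_kz^k$. Finite sequences are padded with zeros, and spaces are complexified when needed. The delay $S$ is multiplication by $z$. The pulse $\delta:\mathbb R^m\to\ell^2$ is defined by $\delta^\top v=v_0$, and $\mathsf P_{\mathcal U}$ is the orthogonal projection onto $\mathcal U$. For $p\in\mathbb D$, let

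$$b_p(z):=\frac{z-p}{1-\bar pz},\quad g(z,p):=-\ln|b_p(z)|,\quad \pi_p(\omega):=\frac{1-|p|^2}{|e^{\mathrm j\omega}-p|^2},\quad k_p(z):=\frac{I_m}{1-pz}.$$

We write $\langle f,\tau\rangle:=\frac1{2\pi}\int_{-\pi}^{\pi}f\tau\,d\omega$. Constants $C$ may change from line to line.

## II. PRELIMINARIES: MPPI IN A SUBSPACE

### A. Linear-Quadratic Setting

Fix the number $m$ of inputs. A *problem* consists of a plant $x_{k+1}=Ax_k+Bv_k$ of any order $n$ and weights $W,\Pi\succeq0$.

**Assumption 1:** The spectral radius of $A$ is at most one, $(A,B)$ is stabilizable, and $(W,A)$ is detectable.

This covers the integrator and oscillator plants used in [2]. By rescaling, we take the input covariance to be $I_m$ and the temperature to be $2$. With $x_0=x$ and horizon $T$, the cost is

$$J(x,v):=\sum_{k=0}^{T-1}\bigl(\|v_k\|^2+\|x_k\|_W^2\bigr)+\|x_T\|_\Pi^2=v^\top(I+H)v+2v^\top Gx+\text{const}.$$

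By Assumption 1, $\|H\|$ grows at most polynomially in $T$.

A *design* is a horizon $T$ together with a subspace $\mathcal U\subset\mathbb R^{mT}$. Given an initial estimate $\hat v\in\mathcal U$, MPPI draws $v^i=\hat v+\xi^i$, where the $\xi^i$ are independent standard Gaussian vectors in $\mathcal U$. It applies

$$u^\dagger:=\frac{\sum_{i=1}^Mw(v^i)v^i_0}{\sum_{i=1}^Mw(v^i)},\qquad w(v)\propto\exp\Bigl(-\tfrac12v^\top Hv-v^\top Gx-\hat v^\top v\Bigr).\tag{1}$$

For a Laguerre subspace, this is the algorithm of [2] with zero reference and with the covariance used in its ESS comparison and experiments.

Let the columns of $Q$ be an orthonormal basis of $\mathcal U$, and put $H_{\mathcal U}:=Q^\top HQ$. As in [2], the optimal distribution is Gaussian with mean $v^*=-Q(I+H_{\mathcal U})^{-1}Q^\top Gx$. The infinite-sample gain $K_{\mathcal U}$ is defined by $v_0^*=-K_{\mathcal U}x$. Let

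$$\Phi_t(\mathcal U):=\operatorname{tr}F_t(H_{\mathcal U}),\qquad F_t(y):=\tfrac t2\ln(1+y)-\tfrac12\ln(1+ty).$$

The ESS loss of [2] is $\kappa_0=e^{\Phi_2(\mathcal U)}$. For $1\le t\le2$, the function $F_t$ is nonnegative, nondecreasing and Lipschitz on $[0,\infty)$. Its frequency-domain counterpart is the integrable function

$$f_t(\omega):=\operatorname{tr}F_t(h(\omega)),\qquad h(\omega):=B^\top(I-e^{-\mathrm j\omega}A^\top)^{-1}W(I-e^{\mathrm j\omega}A)^{-1}B.$$

Let $P_t$ and $K_t$ be the stabilizing Riccati solution and the LQR gain for the weights $(tW,I_m)$. Put $R_t:=I+B^\top P_tB$, $K:=K_1$ and $A_c:=A-BK$. The target gain $K$ is the limit of conventional infinite-sample MPPI as $T\to\infty$.

### B. Basis Design Problem

**Assumption 2:** The set $E\subset\mathbb D$ is symmetric about the real axis. It is a nonempty finite union of compact connected sets, none of which is a single point.

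Let $\mathcal P_E$ be the class of problems for which all poles of $K(zI-A_c)^{-1}$ lie in $E$. We index the accuracy by $\epsilon=e^{-L}$, $L=1,2,\dots$.

**Definition 1:** A *family* is a sequence of designs $(T_L,\mathcal U_L)$ with $\ln T_L=o(L)$. It is *accurate* if every problem in $\mathcal P_E$ satisfies

$$\|K_{\mathcal U_L}-K\|\le e^{-L+o(L)}.\tag{2}$$

The $o(L)$ term may depend on the problem.

**Problem 1:** Find the accurate family with the slowest growth of $\kappa_0$.

The competing subspaces are arbitrary. They include spline, Fourier, move-blocking and learned bases.

### C. Equilibrium Measure

We use the following facts about Green potentials [5, Sec. II.5], [6, Ch. III]. Let $F\subset\mathbb D$ be compact with positive capacity.

- A unique probability measure $\mu_F$ on $F$ minimizes the weakly lower semicontinuous energy $\iint g\,d\mu\,d\mu$. Call the minimum $c_F$.
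- The potential $U_F:=\int g(\cdot,p)\,d\mu_F(p)$ is lower semicontinuous and at most $c_F$. Under Assumption 2, $E$ has positive capacity and $U_E=c_E$ on $E$.
- *Fekete points* $p_1,\dots,p_d\in F$ maximize $\prod_{i<j}|b_{p_i}(p_j)|$. Their empirical measures converge weakly to $\mu_F$.

The answer to Problem 1 is expressed through the positive function

$$\tau_F(\omega):=\frac1{2c_F}\int\pi_p(\omega)\,d\mu_F(p).\tag{3}$$

For the disc $E=\{|b_a|\le\varrho\}$, one has $c_E=\ln(1/\varrho)$ and $\tau_E=\pi_a/(2c_E)$.

## III. PULSE-AUGMENTED BASIS AND ALGORITHM

### A. Rational Basis Functions

For a Blaschke product $\mathcal B=b_{p_1}\cdots b_{p_d}$, let $\mathcal K(\mathcal B):=\ell^2\ominus\mathcal B\ell^2$. In each channel, this space has the orthonormal Takenaka–Malmquist basis

$$\frac{\sqrt{1-|p_i|^2}}{1-\bar p_iz}\prod_{j<i}b_{p_j}(z),\qquad i=1,\dots,d.$$

The choice $p_i\equiv a$ gives the Laguerre functions $l_i$. If $\mathcal B$ has real coefficients, then $\mathcal K(\mathcal B)$ has a real basis and

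$$\operatorname{dist}(v,\mathcal K(\mathcal B))=\|\mathcal B(S^*)v\|.\tag{4}$$

Call a quantity *negligible* if it is $O(e^{-cL})$ for every $c$. If the zeros stay in a compact subset of $\mathbb D$, Cauchy's estimate gives $\|S^{*T}v\|\le C^dr^T\|v\|$ on $\mathcal K(\mathcal B)$ for some $r<1$. Hence, when $d=O(L)$ and $T/L\to\infty$, truncating a subspace of $\mathcal K(\mathcal B)$ to the horizon changes its projection by a negligible amount.

A *Laguerre family* has a fixed pole $a\in[0,1)$ and $T_L/L\to\infty$. In each channel, it uses any selection from the first $O(L)$ Laguerre functions. We set

$$\varrho_a:=\max_E|b_a|,\qquad r_a:=-\ln\bigl(\varrho_a\max\{\varrho_a,a\}\bigr),\qquad\tau_a:=\pi_a/r_a.$$

The *standard* Laguerre family selects the first $\lceil L/r_a\rceil$ functions in each channel.

### B. Pulse-Augmented MPPI

**Algorithm 1** (pulse family)

1. If $E=\{|b_a|\le\varrho\}$, let $\mathcal B_L:=b_a^{\lceil L/(2c_E)\rceil}$. Otherwise, let the zeros of $\mathcal B_L$ be $\lceil L/(4c_E)\rceil$ Fekete points of $E$ and their conjugates, with multiplicity.
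2. Let $T_L:=L^2$, and let $\mathcal U_L$ be the truncation of $\mathcal K(z\mathcal B_L)$.
3. At each time step, apply (1).

When $\mathcal B_L(0)\ne0$, the factor $z$ simply adds the pulse to $\mathcal K(\mathcal B_L)$. For a disc, Algorithm 1 is therefore Laguerre-MPPI with one more function per channel.

The products $\mathcal B_L$, with zeros $p_j$, have two properties.

- **(P1)** For each $\eta>0$, there is a neighborhood of $E$ on which $|\mathcal B_L|\le e^{-(1-\eta)L/2}$ for all large $L$.
- **(P2)** $L^{-1}\sum_j\pi_{p_j}\to\tau_E$ uniformly.

Both are immediate for a disc. In general, $\mu_E$ is symmetric, so the empirical measures of the zeros converge to it. This gives (P2). By lower semicontinuity of $g$, the potentials of these measures have lower limit at least $U_E(z)$ along any sequence $z_L\to z$. Applying this on a compact neighborhood of $E$ where $U_E>(1-\eta/2)c_E$ gives (P1).

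### C. Related Works

Laguerre and other rational bases are established in predictive control [7], [8]. Muehlebach and D'Andrea [9] combine pulses with Laguerre functions to represent an initial bang-bang phase, so the combination itself is not new. The optimality of Laguerre functions for discs, and of rational bases for other regions, is known for Kolmogorov widths [3], [4]. Those results concern the dimension needed to approximate whole sequences. They give no lower bound on the gain error or on $\kappa_0$.

For MPPI, finite-sample closed-loop guarantees appear in [10], [11]. Pan et al. [12] study the effect of unstable plants on sampling. Ito et al. [13] relate stability to the ESS through the covariance, and they compute the first inputs by minimization. To our knowledge, no earlier work optimizes the sampling cost over all subspaces at a prescribed accuracy.

Several of our tools have known origins:

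- Identity (5) is the duality formula for Galerkin approximation of a functional [14]. Takenaka–Malmquist projections of linear-quadratic problems are studied in [15].
- The comparison of subspaces in Lemma 3 is in the spirit of Landau's density theorem [16].
- Lemma 4 adapts Szegő theorems for model spaces [17], [18] to a finite horizon and to poles on the unit circle.
- Lemma 6 uses the change of measure behind [19]. A similar optimization over moment orders occurs in soft covering [20].

## IV. ACCURACY ANALYSIS

### A. Number of Basis Functions

**Theorem 1:** Under Assumptions 1 and 2, the following hold.

1. The pulse family is accurate and has dimension $mL/(2c_E)+O(1)$. Every accurate family satisfies $\liminf\dim\mathcal U_L/L\ge m/(2c_E)$.
2. The standard Laguerre family is accurate. Every accurate Laguerre family with pole $a$ satisfies $\liminf\dim\mathcal U_L/L\ge m/r_a$.

For a disc with $a>\varrho$, the worst gain error of $d$ Laguerre functions thus decays at the rate $(a\varrho)^d$. With the pulse, the rate is $\varrho^{2d}$, and no basis is faster. The proof follows three lemmas.

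### B. Gain Error

Let $\Lambda:=I+H$, $X_T:=\Lambda^{-1}G$ and $Y_T:=\Lambda^{-1}\delta$. The optimal input sequence is $-X_Tx$, and $Y_T\zeta$ minimizes $J(0,v)-2\zeta^\top v_0$. By dynamic programming, their infinite-horizon versions are

$$X:=(KA_c^k)_{k\ge0},\qquad Y:=(\delta-SXB)R_1^{-1}.$$

Under Assumption 1, the Riccati recursion converges to $P_1$ from every $\Pi\succeq0$ [21, Ch. 4]. The convergence is exponential, since the derivative of the recursion at $P_1$ is $\Delta\mapsto A_c^\top\Delta A_c$. The time-varying gains are therefore exponentially close to $K$ on the first half of the horizon, and the optimal state is exponentially small on the second half. Thus $\|X_T-X\|+\|Y_T-Y\|\le Ce^{-cT}$ for some $c>0$.

**Lemma 1:**

1. Let a tilde denote the $\Lambda$-orthogonal projection onto $\mathcal U$. Then
$$\delta^\top X_T-K_{\mathcal U}=(Y_T-\tilde Y_T)^\top\Lambda(X_T-\tilde X_T).\tag{5}$$
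2. Fix a problem in $\mathcal P_E$ and a neighborhood $O\subset\mathbb D$ of $E$. For all real Blaschke products $\mathcal B$,
$$\|\mathcal B(S^*)X\|\le C\sup_O|\mathcal B|,\qquad\|\mathcal B(S^*)Y\|\le C\Bigl(\sup_O|\mathcal B|+|\mathcal B(0)|\Bigr).$$

*Proof:* *1)* We have $K_{\mathcal U}=\delta^\top\tilde X_T$, $\delta=\Lambda Y_T$ and $\tilde Y_T^\top\Lambda(X_T-\tilde X_T)=0$.

*2)* Since $S^*X=XA_c$, we have $\mathcal B(S^*)X=X\mathcal B(A_c)$. The poles of $X(zI-A_c)^{-1}$ lie in $E$. Surround them by a fixed contour $\Gamma\subset O\setminus\{0\}$. Cauchy's formula gives $\|X\varphi(A_c)\|\le C\max_\Gamma|\varphi|$ for $\varphi$ analytic in $\mathbb D$. This proves the first bound.

For the second bound, put $\varphi(z):=(\mathcal B(z)-\mathcal B(0))/z$. Since $S^*Y=-XBR_1^{-1}$,

$$\mathcal B(S^*)Y=\mathcal B(0)Y-X\varphi(A_c)BR_1^{-1}.\qquad\blacksquare$$

*Remark 1:* By (5), the $m$-dimensional subspace $\operatorname{Im}Y_T$ reproduces the gain of conventional MPPI exactly, however poorly it approximates $X_T$. A lower bound must therefore involve more than one problem. Lemma 1 also explains the pulse: it removes the term $|\mathcal B(0)|$, which equals $a^d$ for Laguerre functions.

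### C. Test Problems and Proof of Theorem 1

A *test problem* is a problem in $\mathcal P_E$ with $A$ Schur stable and $\Pi=\sum_{k\ge0}A^{\top k}WA^k$. For every $T$, its cost is the infinite-horizon cost of the padded input. Hence (5) also holds for it on $\ell^2$, with $X$ and $Y$ in place of $X_T$ and $Y_T$.

**Lemma 2:** Suppose that a family satisfies (2) for all test problems. Then, for each $p\in E\setminus\{0\}$,

$$\|(I-\mathsf P_{\mathcal U_L})k_p\|\le e^{-L/2+o(L)},\qquad\|\delta^\top(I-\mathsf P_{\mathcal U_L})k_p\|\le e^{-L+o(L)}.$$

*Proof:* See Appendix A. ∎

We say that a family *contains* a sequence of Blaschke products $\mathcal B_L$ of degree $O(L)$ if, for some $c>0$ and all large $L$,

$$\|(I-\mathsf P_{\mathcal U_L})\mathsf P_{\mathcal K(\mathcal B_L)}\|\le e^{-cL}.\tag{6}$$

**Lemma 3:** Under the hypothesis of Lemma 2, for every $\eta>0$ the family contains a sequence whose zeros satisfy $\sum_j\pi_{p_j}\ge(1-\eta)L\tau_E$ for all large $L$. For a Laguerre family, the same holds with $\tau_a$ in place of $\tau_E$.

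*Proof:* See Appendix B. ∎

*Proof of Theorem 1:* Let $\mathcal U_L$ be the truncation of $\mathcal K(\mathcal B)$, where $\mathcal B=z\mathcal B_L$ or $\mathcal B=b_a^{\lceil L/r_a\rceil}$. Since $\|\Lambda\|=e^{o(L)}$, Lemma 1 and (4) give, up to a negligible term,

$$\|K_{\mathcal U_L}-K\|\le e^{o(L)}\sup_O|\mathcal B|\Bigl(\sup_O|\mathcal B|+|\mathcal B(0)|\Bigr).$$

Shrinking $O$ and using (P1), or the definition of $r_a$, proves accuracy.

For the lower bounds, (6) implies $\dim\mathcal U_L\ge m\deg\mathcal B_L=m\langle1,\sum_j\pi_{p_j}\rangle$. Now apply Lemma 3. ∎

## V. SAMPLING EFFICIENCY ANALYSIS

### A. Effective Sample Size

Directions in $\mathcal U$ contribute unequally to $\kappa_0$, and their contributions depend on the plant. One might therefore expect the best accurate family to depend on the plant. The next theorem shows that it does not.

**Theorem 2:** Let Assumption 2 hold. Fix $t\in[1,2]$ and any problem satisfying Assumption 1, whether or not it lies in $\mathcal P_E$.

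1. Every accurate family satisfies
$$\liminf_{L\to\infty}\Phi_t(\mathcal U_L)/L\ge\langle f_t,\tau_E\rangle.$$
For the pulse family, the limit exists and equals the right-hand side.
2. Every accurate Laguerre family with pole $a$ satisfies the same bound with $\tau_a$. The standard family attains it as a limit.
3. At every frequency,
$$\tau_a\ge\frac{2\ln(1/\varrho_a)}{r_a}\,\tau_E\ge\tau_E.\tag{7}$$
If $E$ contains the circle $\{|b_a|=\varrho_a\}$ and $a\le\varrho_a$, then $\tau_a=\tau_E$. Otherwise, $\tau_a>\tau_E$ at every frequency.

The lower bounds require (2) only for test problems.

Taking $t=2$ solves Problem 1: the best possible ESS loss is

$$\kappa_0=\epsilon^{-\langle f_2,\tau_E\rangle+o(1)}.$$

*Remark 2:* Sampling the first $d$ inputs independently gives $\ln\kappa_0=\langle f_2,d\rangle+o(d)$. Thus $L\tau_E(\omega)$ acts as a control horizon that every accurate basis must provide at frequency $\omega$. For a disc with $a>\varrho$, the Laguerre exponent is the optimal one multiplied by

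$$\frac{2\ln(1/\varrho)}{\ln(1/\varrho)+\ln(1/a)}.$$

This factor tends to $2$ as $a\to1$ with $\varrho$ fixed, which corresponds to a short sampling period.

The proof uses two lemmas. Define the normalized return difference

$$D_t(z):=R_t^{1/2}\bigl(I+zK_t(I-zA)^{-1}B\bigr).$$

**Lemma 4:** Let a family contain $\mathcal B_L$, and put $\mathcal K:=\mathcal K(\mathcal B_L)$. Extend $H$ by zero to $\ell^2$, and let $H_{\mathcal K}$ be its compression to $\mathcal K$. For each problem and each $t>0$,

$$\ln\det(I+tH_{\mathcal K})=\sum_j\ln|\det D_t(p_j)|^2+o(L).$$

Moreover, $\ln|\det D_t(p)|^2=\langle\ln\det(I+th),\pi_p\rangle$ for all $p\in\mathbb D$.

*Proof:* See Appendix C. ∎

**Lemma 5:** Let finitely many points $z_j\in\mathbb D$ satisfy $\sum_jg(\cdot,z_j)\ge c>0$ on $E$. Then $\sum_j\pi_{z_j}\ge2c\tau_E$. The inequality is strict everywhere unless $\sum_jg(\cdot,z_j)=cU_E/c_E$ on the component $\Omega$ of $\mathbb D\setminus E$ adjacent to the unit circle.

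*Proof:* The function $\sum_jg(\cdot,z_j)-cU_E/c_E$ is superharmonic in $\Omega$. It vanishes on the unit circle and has nonnegative lower limits at $E$. Hence it is nonnegative in $\Omega$. Its inward normal derivative on the circle is $\sum_j\pi_{z_j}-2c\tau_E$. The strict inequality follows from Hopf's lemma. ∎

*Proof of Theorem 2:* *1), 2)* Take $\mathcal B_L$ from Lemma 3. By (6) and $\|H\|\le e^{o(L)}$, projecting vectors of $\mathcal K$ onto $\mathcal U_L$ changes their Rayleigh quotients by $o(1)$, uniformly. By the Courant–Fischer theorem, the $i$-th largest eigenvalue of $H_{\mathcal U_L}$ is at least that of $H_{\mathcal K}$ minus $o(1)$. The properties of $F_t$ and Lemma 4 give

$$\Phi_t(\mathcal U_L)\ge\operatorname{tr}F_t(H_{\mathcal K})-o(L)=\Bigl\langle f_t,\sum_j\pi_{p_j}\Bigr\rangle-o(L).$$

Since $f_t\ge0$, letting $\eta\to0$ proves the lower bounds.

The pulse and standard families contain their defining products, and $\dim\mathcal U_L=\dim\mathcal K$ for large $L$. For them, the eigenvalue comparison is two-sided. The extra zero at the origin contributes $O(1)$, so (P2) and the definition of $\tau_a$ give the limits.

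*3)* Lemma 5 with $z_1=a$ and $c=\ln(1/\varrho_a)$ gives (7). The factor in (7) equals one exactly when $a\le\varrho_a$.

In the exceptional case of Lemma 5, the strong maximum principle gives $U_E<c_E$ in $\Omega$, and hence $|b_a|>\varrho_a$ there. A point of $\{|b_a|=\varrho_a\}$ outside $E$ would belong to $\Omega$. Thus $E$ contains this circle.

Conversely, suppose that $E$ contains the circle. Then $\Omega$ is an annulus, on which $g(\cdot,a)$ and $cU_E/c_E$ are harmonic with equal boundary values. The first inequality in (7) is then an equality. ∎

### B. Number of Samples

The ESS is only an indicator of the sampling error, so we next consider the error itself:

$$\mathcal R(\mathcal U,M):=\sup\bigl\{(\mathbb E\|u^\dagger+Kx\|^2)^{1/2}:\ \|x\|\le1,\ \hat v\in\mathcal U,\ \|\hat v\|\le1\bigr\}.$$

Sample sizes $M_L$ *suffice* for a problem if $\mathcal R(\mathcal U_L,M_L)\le e^{-L+o(L)}$. A family is *admissible* if each problem in $\mathcal P_E$ has sufficient sample sizes with $\ln M_L=O(L)$. For a given problem, let

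$$\gamma(\tau):=\min_{1<t\le2}\frac{2+\langle f_t,\tau\rangle}{t-1}.$$

**Theorem 3:** Under Assumptions 1 and 2, the following hold for every problem in $\mathcal P_E$.

1. For an admissible family, all sufficient sample sizes satisfy $\liminf L^{-1}\ln M_L\ge\gamma(\tau_E)$. For an admissible Laguerre family with pole $a$, the bound is $\gamma(\tau_a)$.
2. The sizes $\lceil e^{\gamma(\tau_E)L}\rceil$ suffice for the pulse family. The sizes $\lceil e^{\gamma(\tau_a)L}\rceil$ suffice for the standard Laguerre family. In particular, both families are admissible.

If $h\not\equiv0$ and $\tau_a\ne\tau_E$, then 3) of Theorem 2 gives $\gamma(\tau_a)>\gamma(\tau_E)$. In that case, Laguerre-MPPI needs more samples by a positive power of $1/\epsilon$.

**Lemma 6:** For any design and any $M\ge1$, put $\varepsilon_M:=u^\dagger+K_{\mathcal U}x$ and

$$\nu:=\hat v-v^*,\quad s:=\operatorname{tr}(\delta^\top\mathsf P_{\mathcal U}\delta),\quad\ell:=\ln(2M),\quad\Theta:=\min_{1\le t\le2}M^{1-t}e^{\Phi_t(\mathcal U)}.$$

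1. If $\|\nu\|\le b$, then $\mathbb E\|\varepsilon_M\|^2\le Cs\ell\,\Theta$, where $C$ depends only on $b$.
2. If $\nu=0$, then $\mathbb E\|\varepsilon_M\|^2\ge s\,\Theta e^{-C\sqrt\ell}/(1+2\|H\|)$, where $C$ is absolute.

*Proof:* See Appendix D. ∎

*Proof of Theorem 3:* *1)* At $x=0$ and $\hat v=0$, we have $\nu=0$. By 2) of Lemma 6, sufficient sizes with $\ln M_L=O(L)$ satisfy

$$s\,\Theta\le e^{-2L+o(L)}.\tag{8}$$

For a test problem, $\|G\|$ is bounded in $T$, so $\nu$ is bounded over the supremum defining $\mathcal R$. Then (8), statement 1) of Lemma 6 and the triangle inequality give (2). Hence Lemma 2 and the lower bounds of Theorem 2 apply. Lemma 2 gives $\delta^\top\mathsf P_{\mathcal U_L}k_p\to I_m$, so $s$ stays away from zero.

Now fix any problem in $\mathcal P_E$, and take a subsequence on which $L^{-1}\ln M_L\to\gamma'<\infty$. By (8), there are $t_L\in[1,2]$ with

$$(t_L-1)\ln M_L\ge2L+\Phi_{t_L}(\mathcal U_L)-o(L).$$

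On a further subsequence, $t_L\to t$, and necessarily $t>1$. Since $\Phi_t$ is nondecreasing in $t\ge1$, Theorem 2 gives $(t-1)\gamma'\ge2+\langle f_{t'},\tau\rangle$ for $1<t'<t$. Here $\tau$ is $\tau_E$ or $\tau_a$, respectively. Letting $t'\uparrow t$ gives $\gamma'\ge\gamma(\tau)$.

*2)* For both families, $\|v^*+X_Tx\|^2\le\|\Lambda\|\operatorname{dist}(X_Tx,\mathcal U_L)^2\to0$ uniformly for $\|x\|\le1$. Thus $\nu$ is bounded. Theorem 2, at the $t$ attaining $\gamma(\tau)$, gives $\Theta\le e^{-2L+o(L)}$. Lemma 6 and Theorem 1 complete the proof. ∎

### C. One Plant with a Range of Temperatures

The preceding bounds use a large class of plants. The next result needs only one plant and is nonasymptotic. In our normalization, changing the temperature rescales $W$ and $\Pi$.

**Theorem 4:** Let $A=\alpha\in(0,1)$, $B=1$ and $\Pi=W/(1-\alpha^2)$. Let $W$ range over $[W_1,W_2]$, where $0<W_1<W_2$, and let $E$ be the interval of optimal closed-loop poles. Evaluate $\kappa_0$ and $f_2$ at any fixed weight in this range. There is a constant $C$ such that every design with $\sup_W|K_{\mathcal U}-K|\le\epsilon$ satisfies

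$$\dim\mathcal U\ge\frac{\ln(1/\epsilon)}{2c_E}-C,\qquad\ln\kappa_0\ge\langle f_2,\tau_E\rangle\ln(1/\epsilon)-C.$$

*Proof:* See Appendix E. ∎

The constants in Lemma 1 are uniform over this compact set of problems. Hence the pulse family shows that both leading coefficients are sharp.

## VI. NUMERICAL EXAMPLE

Let $E=\{|b_{0.8}|\le0.3\}$, the disc with real diameter approximately $[0.658,0.887]$. Then $2c_E\approx2.408$, $r_{0.8}\approx1.427$ and $r_0\approx0.2396$.

Consider the integrator $A=B=1$ with $W=1/12$. Its optimal pole is $3/4$, and the pole for the weight $2W$ is $2/3$. Lemma 4 gives

$$e^{\langle f_2,\pi_a\rangle}=\frac{D_1(a)^2}{D_2(a)}=\frac43\sqrt{\frac23}\,\frac{(1-3a/4)^2}{(1-a)(1-2a/3)}.$$

Table I evaluates the limits in Theorems 1 and 2 from this formula.

**TABLE I.** Cost of accuracy $e^{-L}$ over $\mathcal P_E$

| Family | $\lim\dim\mathcal U_L/L$ | $\lim(\ln\kappa_0)/L$ |
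|---|---|---|
| Independent first inputs ($a=0$) | 4.17 | 0.355 |
| Laguerre ($a=0.8$) | 0.70 | 0.437 |
| Pulse and Laguerre ($a=0.8$) | 0.42 | 0.259 |

At equal accuracy over the class, the Laguerre basis has about one sixth of the dimension of independent sampling, yet its ESS exponent is worse. This is consistent with [2], where the comparison is with sampling the entire horizon. With the pulse, both quantities reach their minimum over all accurate families.

## VII. CONCLUSIONS

We determined the asymptotically best input basis for MPPI over a pole region, for linear-quadratic problems without exponentially unstable plant modes. The function $\tau_E$ fixes the optimal rates of the dimension, the ESS loss and the number of samples. Laguerre families reach these rates only in the case identified in Theorem 2, and one additional pulse makes them optimal for every disc.

The sample bounds concern one update with the covariance inherited from conventional MPPI. They do not cover adapted covariances, feedback inside the rollouts, or finite-sample closed-loop stability. The pulse also raises the sampling variance of the first input from about $1-a^{2d}$ to $1$. Finding the best basis under a bound on that variance is left open.

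## APPENDIX

### A. Proof of Lemma 2

*Step 1: First bound.* We construct test problems in which $Y\zeta$ is itself an optimal input, so that (5) becomes a square.

Let $q(z):=(1-pz)(1-\bar pz)$ and $\alpha\in\{0,1/2\}$. For large $c$, the Fejér–Riesz theorem gives a real polynomial $\beta$ of degree at most two such that

$$c|q|^2=|1-\alpha z|^2+|\beta|^2\quad\text{on }|z|=1.$$

Take the plant $y_k=\alpha y_{k-1}+v_k$ with state $x_k=(y_{k-1},y_{k-2},y_{k-3})$. Let the state cost be $\|(\beta*y)_{k-1}\|^2$, where $*$ denotes convolution. Set $y_k=0$ for $k<-3$ and apply Parseval's identity. The terms of negative index depend only on $x_0$, so

$$J=c\sum_{k\ge0}\|(q*y)_k\|^2+\text{const}.$$

The optimal trajectory solves $(q*y)_k=0$ for $k\ge0$. Its input therefore has only the modes $p$ and $\bar p$, and the problem lies in $\mathcal P_E$.

Minimizing $J(0,v)-2\zeta^\top v_0$ gives $y=\zeta/(cq)$, so $Y\zeta=(1-\alpha z)\zeta/(cq)$. The same sequence is optimal from a state $x$ with $y_{-1}=0$ and $y_{-2}=-\zeta/(c|p|^2)$. Thus $Xx=-Y\zeta$. By (5) and $\Lambda\succeq I$,

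$$|\zeta^\top(K-K_{\mathcal U})x|=\|(Y-\tilde Y)\zeta\|_\Lambda^2\ge\operatorname{dist}(Y\zeta,\mathcal U)^2.$$

The function $1/(1-pz)=(1-\bar pz)/q$ is a complex linear combination of $1/q$ and $(1-z/2)/q$. The first bound now follows from (2).

*Step 2: Second bound.* Take the plant $y_{k+1}=v_k+\operatorname{Re}\phi_k$, $\phi_{k+1}=p\phi_k\in\mathbb C^m$, with state cost $\|y_k\|^2$. Here $\Lambda=2I$ and $Xx=\frac12\operatorname{Re}(k_p\phi_0)$, so the problem lies in $\mathcal P_E$. Moreover,

$$(K-K_{\mathcal U})x=\tfrac12\delta^\top(I-\mathsf P_{\mathcal U})\operatorname{Re}(k_p\phi_0).$$

Apply (2) with real and with imaginary $\phi_0$. ∎

### B. Proof of Lemma 3

*Step 1: Uniformity.* Fix a small $\theta>0$, and let

$$E_N:=\bigl\{p\in E:\ \|(I-\mathsf P_{\mathcal U_L})k_p\|\le Ne^{-(1-\theta)L/2}\text{ for all }L\bigr\}.$$

These compact sets increase with $N$, and they cover $E\setminus\{0\}$ by Lemma 2. Since $\mu_E$ has no atoms, $\mu_E(E_N)\to1$. Restricting $\mu_E$ to $E_N$ and normalizing gives

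$$c_E\le c_{E_N}\le c_E/\mu_E(E_N)^2.$$

Every weak limit point of $\mu_{E_N}$ thus has minimal energy and equals $\mu_E$. Hence $\tau_{E_N}\to\tau_E$ uniformly.

*Step 2: Interpolation.* Fix $F=E_N$ with $N$ large. Let the zeros of $\mathcal B_L$ be $d=\lfloor(1-2\theta)L/(2c_F)\rfloor$ Fekete points of $F$. Put $\mathcal B^{(j)}:=\mathcal B_L/b_{p_j}$. The Fekete property and $U_F\le c_F$ give

$$|\mathcal B^{(j)}(p_j)|=\max_F|\mathcal B^{(j)}|\ge\exp\int\ln|\mathcal B^{(j)}|\,d\mu_F\ge e^{-c_Fd}.$$

Let $\phi\perp\mathcal U_L$ be a unit vector in $\ell^2$. On $F$, we have $\|\phi(p)\|=\|k_p^\top\phi\|\le Ne^{-(1-\theta)L/2}$. The function

$$\psi:=\sum_j\phi(p_j)\,\mathcal B^{(j)}/\mathcal B^{(j)}(p_j)$$

agrees with $\phi$ at each $p_j$, so $\phi-\psi\in\mathcal B_L\ell^2$. Therefore,

$$\|\mathsf P_{\mathcal K(\mathcal B_L)}\phi\|\le\|\psi\|\le dNe^{-\theta L/2}.$$

Taking adjoints gives (6). Also, $L^{-1}\sum_j\pi_{p_j}\to(1-2\theta)\tau_F$ uniformly. Choosing $\theta$ small and then $N$ large proves the first claim.

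*Step 3: Laguerre families.* Truncation is negligible, so we use the untruncated functions. Fix a channel. Let $\mathcal J_L$ be the set of $i\ge0$ for which $l_{i+1}$ is not selected, and let $j_L:=\min\mathcal J_L$. The set

$$E':=\{p\in E\setminus\{0\}:\ |b_a(p)|>\varrho_a-\theta\}$$

is infinite by Assumption 2. The coefficient of $1/(1-pz)$ along $l_{i+1}$ is $\sqrt{1-a^2}\,b_a(p)^i/(1-ap)$. The first bound of Lemma 2 thus gives

$$(\varrho_a-\theta)^{2j_L}\le e^{-L+o(L)}.\tag{9}$$

For $a>0$, the second bound gives $|\sum_{i\in\mathcal J_L}\zeta^i|\le e^{-L+o(L)}$ at each point $\zeta=-ab_a(p)$ with $p\in E'$. The sum equals $\zeta^{j_L}\varphi_L(\zeta)$, where $\varphi_L$ is a power series with constant term $1$ and all coefficients in $\{0,1\}$.

Such series form a compact set under locally uniform convergence. By the identity theorem, none of them vanishes at all these points $\zeta$. By compactness, there are finitely many of these points on which $\max|\varphi|$ has a positive lower bound, uniformly over all such series. Hence

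$$\bigl(a(\varrho_a-\theta)\bigr)^{j_L}\le e^{-L+o(L)}.\tag{10}$$

Letting $\theta\to0$ in (9) and (10) gives $\liminf j_L/L\ge1/r_a$. The family therefore contains $b_a^d$ with $d=\lceil(1-\eta)L/r_a\rceil$, for $0<\eta<1$. ∎

### C. Proof of Lemma 4

Let $Z$ be the compression of $S$ to $\mathcal K$, acting on each channel separately. Its adjoint is $S^*|_{\mathcal K}$. Since $S^{*T}$ annihilates $\mathcal U_L$, (6) shows that the $T$-th power of $Z$ has norm at most $e^{-cL}$. Also, $\|Z\|\le1$, and $\|A^k\|$ grows at most polynomially. Thus, for $v\in\mathcal K$, the sequence

$$\mathbf x:=\sum_{k\ge0}A^kBZ^{k+1}v$$

satisfies $\|\mathbf x\|\le e^{o(L)}\|v\|$ and $\mathbf x=Z(A\mathbf x+Bv)$.

On each channel, $(S-Z)|_{\mathcal K}$ has rank at most one. Hence $\mathbf x=S(A\mathbf x+Bv)$ for $v$ in a subspace $\mathcal K'\subset\mathcal K$ of codimension at most $n$. For such $v$, the sequence $\mathbf x$ is the state trajectory from $x_0=0$. Completing the square with $P_t$ gives

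$$\|v\|^2+t\sum_{k\ge0}\|\mathbf x_k\|_W^2=\|R_t^{1/2}(v+K_t\mathbf x)\|^2=\|D_t(Z)v\|^2.$$

The left-hand side differs from $\|v\|_{I+tH}^2$ by at most $C\|S^{*T}\mathbf x\|^2=o(1)\|v\|^2$.

Since $A-BK_t$ is Schur stable, $D_t^{-1}$ has summable coefficients. Thus $\|D_t(Z)^{-1}\|\le C$. Both $I+tH_{\mathcal K}$ and $D_t(Z)^*D_t(Z)$ therefore have their eigenvalues in $[e^{-o(L)},e^{o(L)}]$. By interlacing, compression to $\mathcal K'$ changes each log-determinant by $o(L)$. On $\mathcal K'$, which has dimension $O(L)$, the two forms agree up to a factor $1+o(1)$. Their log-determinants on $\mathcal K$ thus differ by $o(L)$.

In the Takenaka–Malmquist basis, $Z$ is triangular with diagonal entries $p_j$. Hence $\det D_t(Z)=\prod_j\det D_t(p_j)$, which proves the first claim.

Finally,

$$\det D_t(z)=\det R_t^{1/2}\,\frac{\det(I-z(A-BK_t))}{\det(I-zA)}$$

is rational with no zero or pole in $\mathbb D$. Its log-modulus is therefore the Poisson integral of its boundary values. The return-difference identity $D_t^*D_t=I+th$ on the unit circle gives the second claim. ∎

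### D. Proof of Lemma 6

*Step 1: Reduction.* Normalize $w$ so that $\mathbb Ew=1$. Each component of $\varepsilon_M$ is a constant multiple of

$$\varepsilon:=\frac{\sum_iw_i\chi_i}{\sum_iw_i},\qquad\chi:=e^\top(\xi+\nu),$$

for a unit vector $e\in\mathcal U$. The squares of these constants sum to $s$. It suffices to prove the bounds for $\varepsilon$ with $s=1$.

Let $\mathbb E_t$ denote expectation under the law of $\xi$ tilted by $w^t$. In coordinates of $\mathcal U$, this law is Gaussian with covariance $(I+tH_{\mathcal U})^{-1}$ and mean $-tN_t\nu$, where $N_t:=(I+tH_{\mathcal U})^{-1}(I+H_{\mathcal U})$. Completing the square also gives

$$\ln\mathbb Ew^t=\Phi_t+\tfrac12t(t-1)\nu^\top N_t\nu.$$

In particular, $\mathbb E[w\chi]=0$. For $t\in[1,2]$ and $\|\nu\|\le b$, we have $N_t\preceq I$, and hence $\mathbb E|w\chi|^t+\mathbb E|w-1|^t\le Ce^{\Phi_t}$.

*Step 2: Upper bound.* Put $\beta:=b+\sqrt{8\ell}$. Since $|\varepsilon|\le\max_i|\chi_i|$, the event $\max_i|\chi_i|>\beta$ contributes at most

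$$M\,\mathbb E[\chi^2;|\chi|>\beta]\le C/M\le C\Theta.$$

Let $\bar N$ and $\bar D$ be the sample means of $w\chi$ and $w$. Outside that event, the cases $\bar D\ge1/2$ and $\bar D<1/2$ together give

$$\varepsilon^2\le4\beta^2\bigl(|\bar N|^t+|\bar D-1|^t\bigr).$$

For independent centered variables and $1\le t\le2$, one has $\mathbb E|\sum_iV_i|^t\le2\sum_i\mathbb E|V_i|^t$ [22]. The right-hand side above thus has expectation at most $C\ell M^{1-t}e^{\Phi_t}$. Minimizing over $t$ proves 1).

*Step 3: Preparation for the lower bound.* Let $\nu=0$. The weights are unchanged when any $\xi^i$ changes sign. The cross terms therefore vanish, and

$$\mathbb E\varepsilon^2=M\,\mathbb E\Bigl[\chi_1^2w_1^2\Big/\Bigl(\sum_jw_j\Bigr)^2\Bigr].\tag{11}$$

For $0<t\le2$, we have $\mathbb E_t\chi^2\ge\sigma:=(1+2\|H\|)^{-1}$ and $\mathbb E_t\chi^4=3(\mathbb E_t\chi^2)^2$. If $\operatorname{Var}_tV\le V_0$, the Chebyshev and Cauchy–Schwarz inequalities give

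$$\mathbb E_t\bigl[\chi^2;\ |V-\mathbb E_tV|\le4\sqrt{V_0}\bigr]\ge\sigma/2.\tag{12}$$

Let $V_t:=t\ln w-\Phi_t$ and $\Delta(t):=\mathbb E_tV_t$. Let $h_i$ be the eigenvalues of $H_{\mathcal U}$, and put $y_i:=th_i/(1+th_i)$. Then

$$\Delta(t)=\tfrac12\sum_i\bigl(-\ln(1-y_i)-y_i\bigr),\qquad\operatorname{Var}_tV_t=\tfrac12\sum_iy_i^2\le2\Delta(t).$$

Define $\Delta_*$ by $\Delta_*-4\sqrt{2\Delta_*}=\ell$, so that $\Delta_*\le\ell+C\sqrt\ell$.

*Step 4: The case $\Delta(1)\ge\Delta_*$.* Choose $t\in(0,1]$ with $\Delta(t)=\Delta_*$. Let $\mathcal C$ be the event that the first sample satisfies $|V_t-\Delta_*|\le4\sqrt{2\Delta_*}$. On $\mathcal C$, we have $w_1^t\ge2Me^{\Phi_t}$.

By Markov's inequality, the independent event $\sum_{j>1}w_j^t\le2Me^{\Phi_t}$ has probability at least $1/2$. On both events, $\sum_{j>1}w_j\le w_1$, because $t\le1$. By (11) and (12),

$$\mathbb E\varepsilon^2\ge\tfrac M8\,\mathbb E_t[e^{-V_t}\chi^2;\mathcal C]\ge\sigma e^{-C\sqrt\ell}.$$

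This suffices, since $\Theta\le1$.

*Step 5: The case $\Delta(1)<\Delta_*$.* Let $t$ attain $\Theta$, and put $V:=\ln(w/M)$, with positive and negative parts $V^\pm$. Applying Jensen's inequality to the other samples in (11) gives

$$\mathbb E\varepsilon^2\ge\tfrac M4\,\mathbb E[\chi^2\min\{e^V,1\}^2]=\tfrac\Theta4\,\mathbb E_t\bigl[\chi^2e^{-tV^+-(2-t)V^-}\bigr].$$

Here $\operatorname{Var}_tV=\frac12\sum_ih_i^2/(1+th_i)^2\le2\Delta(1)<2\Delta_*$, and $\mathbb E_tV=\partial_t\Phi_t-\ln M$. Since $t$ is a minimizer, this mean is

- zero if $1<t<2$,
- nonpositive if $t=2$,
- in $[0,\Delta_*-\ln M]$ if $t=1$.

In each case, $tV^++(2-t)V^-\le C\sqrt\ell$ on the event in (12) with $V_0=2\Delta_*$. This proves 2). ∎

### E. Proof of Theorem 4

We regard the gain error as a rational function of the optimal pole. Accuracy forces this function to have many zeros, and its poles determine $\kappa_0$.

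*Step 1: The error function.* The optimal pole $p\in(0,\alpha)$ satisfies

$$K=\alpha-p,\qquad W=W(p):=\alpha(p+1/p)-1-\alpha^2.$$

Write $H=WH^1$ and $G=WG^1$. The matrix $H^1$ is Toeplitz with symbol $|1-\alpha e^{\mathrm j\omega}|^{-2}$. The eigenvalues of $H^1_{\mathcal U}$ thus have the form $\eta_i=|1-\alpha e^{\mathrm j\omega_i}|^{-2}$ with $\omega_i\in[0,\pi]$. In particular, $\ln\kappa_0=\sum_if_2(\omega_i)$.

Diagonalization gives $K_{\mathcal U}=\sum_iW\beta_i/(1+W\eta_i)$ with real $\beta_i$. By the Cauchy–Schwarz inequality, $\sum_i|\beta_i|\le\|G^1\|\le C$. Hence $K-K_{\mathcal U}$ equals

$$\mathcal D(p):=\alpha-p-W(p)\sum_i\frac{\beta_i'}{p+1/p-2\cos\omega_i},\qquad\sum_i|\beta_i'|\le C.$$

Counted with multiplicity, the poles of $\mathcal D$ are among the points $e^{\pm\mathrm j\omega_i}$ and $\infty$.

*Step 2: Boundary values.* On the unit circle, $\operatorname{Im}\mathcal D=-\sin\omega$, so $|\mathcal D|\ge|\sin\omega|$. For real $x_i$, Loomis's inequality [23] bounds the measure of $\{x\in\mathbb R:|\sum_i\beta_i'/(x-x_i)|>y\}$ by $C\sum_i|\beta_i'|/y$. Substituting $x=2\cos\omega$ shows that $\{\omega:|\mathcal D|>y\}$ has measure at most $Cy^{-1/2}$. Together, these bounds give

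$$\bigl\langle\bigl|\ln|\mathcal D|\bigr|,1\bigr\rangle\le C\tag{13}$$

for every design.

*Step 3: Zeros.* Let $z_j$ be the zeros of $\mathcal D$ in $\mathbb D$. The Poisson–Jensen formula and (13) give $\sum_jg(p,z_j)\ge\ln(1/\epsilon)-C$ on $E$. If the right-hand side is not positive, the theorem holds after enlarging $C$. Otherwise, Lemma 5 gives

$$\sum_j\pi_{z_j}\ge2\bigl(\ln(1/\epsilon)-C\bigr)\tau_E.\tag{14}$$

*Step 4: Poles.* Let $\varphi$ be $1$ or $f_2$. It is smooth, even and nonnegative, with Fourier coefficients $\varphi_k$. Extend it harmonically to $\mathbb D$, and extend it outside by $\varphi(z):=\varphi(1/\bar z)$. Put $\psi(\omega):=\sum_k|k|\varphi_ke^{\mathrm jk\omega}$. The Fourier series of the logarithm gives

$$\langle\ln|e^{\mathrm j\omega}-z|,\psi\rangle=\tfrac12\bigl(\varphi_0-\varphi(z)\bigr),\qquad z\in\mathbb C.$$

The function $\mathcal D$ has equally many zeros and poles on the Riemann sphere, and $\varphi(\infty)=\varphi_0$. By (13),

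$$\sum_{\text{poles}}\varphi-\sum_{\text{zeros}}\varphi=2\langle\ln|\mathcal D|,\psi\rangle\ge-C.$$

Since $\varphi\ge0$, this implies

$$2\sum_i\varphi(e^{\mathrm j\omega_i})+\varphi_0\ge\sum_j\langle\varphi,\pi_{z_j}\rangle-C.$$

Inserting (14) proves both inequalities. ∎
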